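# Accounting for Gradient Reuse in Asynchronous Federated Learning: A Short Proof of the Sharp Rate of ACE

Claude

*Autonomous unpublished manuscript*

## Abstract

In all-client asynchronous federated learning, the server caches one stochastic gradient per client and steps along their average whenever an entry is replaced. Chang et al. state that this method, ACE, converges at the rate $\Delta/\sqrt{nT}+L\sigma^2/\sqrt{nT}+L^2\tau_{\max}\sigma^2/T$ under arbitrary data heterogeneity. Their proof treats the noise of different iterations as uncorrelated, which fails because a cached gradient is used many times. We give a three-step proof based on a virtual iterate that pays all the noise of a gradient when that gradient arrives. It yields the same three terms over the same range of step sizes, with the noise terms multiplied by an explicit **reuse factor** $R\le\tau_{\max}+1$. A one-dimensional quadratic shows that this factor is necessary. The stated theorem is therefore true with constants that depend on the arrival schedule, and false with absolute constants.

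## 1 Introduction

Federated learning fits one model to data held by $n$ clients. When the server does not wait for slow clients, fast clients can pull the model toward their own objectives. The ACE algorithm of Chang et al. [1] prevents this by storing the latest gradient of every client and giving all of them equal weight.

The main theorem of [1] (Theorem 1, restated in its Appendix C) says that a step size $\eta=c\sqrt{n/T}\le 1/(2L\tau_{\max})$ gives

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2\le C_1\frac{\Delta}{\sqrt{nT}}+C_2\frac{L\sigma^2}{\sqrt{nT}}+C_3\frac{L^2\tau_{\max}\sigma^2}{T},
\tag{1}
$$

where $\Delta=F(w^0)-\mathbb EF(w^T)$. The statement leaves the positive constants unspecified. Its proof arrives at $(C_1,C_2,C_3)=(2/c,\,2c,\,4c^2)$.

A proof of (1) has to deal with two effects.

- **Stale Models:** The cached gradients were evaluated at different past iterates.
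- **Reused Noise:** A sampling error enters every update until its gradient is overwritten. Lemma a.6 of [1] asserts that errors at different iterations are orthogonal. But if a client does not report at iteration $t+1$, its errors at $t$ and $t+1$ are the same vector, and their expected inner product can be $\sigma^2$.

One change of variables handles both effects. Our contributions are as follows.

- **A Short Proof (Section 3.3, Theorem 1, Appendix A).** We prove (1) with $(C_1,C_2,C_3)=(4/c,\,2cR,\,12c^2R)$, for the same algorithm, the same $\Delta$ and the same step sizes, with no bound on heterogeneity. If all cache entries are resampled at every iteration, so that Lemma a.6 is valid, then $R=1$ and the rate is the printed one.
- **Sharpness (Theorem 2, Appendix B).** Any valid constants satisfy $C_1C_2\ge\frac12\limsup_T R$, and ours have $C_1C_2=8R$. For ACE this forces $C_1C_2\ge n/2$. We do not prove (1) for ACE with absolute constants, because that statement is false.
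- **The Role of the Schedule (Proposition 3, Appendix C).** The proof in [1] tacitly assumes that arrival times do not react to sampling errors. We make this explicit and show that ACE can fail to converge otherwise.

Together, these results determine the correct form of the theorem up to absolute factors.

## 2 Related Work

**All-Client Aggregation and its Analyses.** Averaging a table of past gradients goes back to the incremental aggregated gradient method [5]. Three lines of analysis are relevant.

First, the closest earlier work is that of Wang et al. [2], whose DuDe-ASGD algorithm has the same update as ACE. They point out that the current iterate depends on the cached samples. They prove a rate of order $\sqrt{L(F(w^0)-F^*)\sigma^2\tau_{\max}/(nT)}$ for large $T$, and compare it with the oracle lower bound of [12]. Their proof splits $\langle\nabla F(w^t),u^t\rangle$ at an iterate $\tau_{\max}$ steps old. A separate proposition then bounds this inner product using two sums over a window of past iterations. This is the simplest valid argument for ACE that we know of. The proof below avoids that estimate altogether.

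Second, Gu et al. [3] analyze MIFA, a cached method with local steps. Their non-convex rate depends on the average age of the cache, as ours does. It requires Lipschitz Hessians, almost surely bounded noise and bounded gradient dissimilarity. Maranjyan and Richtárik [4] add buffering to the table to improve wall-clock complexity.

Third, Zhu et al. [6] give a short analysis of table methods with exact component gradients. There the table contains no sampling error to reuse.

**Virtual Iterates.** Applying the descent lemma to an auxiliary sequence is the perturbed-iterate technique of [7], developed for delayed SGD in [8, 9]. In those works whole gradients are moved in time. We move only the noise, so that all clients keep equal weight in every step. Virtual sequences that alter only the noise also appear in [10], and replacing correlated noise by martingale differences plus a telescoping remainder is an idea of Gordin [11]. The use of the polarization identity to absorb model drift is standard and also appears in [1]. What we add is the particular sequence (4) and the short, sharp analysis it permits.

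## 3 Preliminaries and Analytical Framework

### 3.1 Problem Setting and Notations

The objective is $F=\frac1n\sum_{i=1}^nF_i$ on $\mathbb R^d$, where $F_i(w)=\mathbb E_{\xi\sim\mathbb P_i}f_i(w;\xi)$. From a deterministic $w^0$, the server iterates

$$
w^{t+1}=w^t-\eta u^t,\qquad t=0,\dots,T-1,
$$

where $u^t$ is the average of the $n$ cached stochastic gradients. At $t=0$, every client supplies a gradient at $w^0$. In ACE, exactly one entry is overwritten at each $t\ge1$, before $u^t$ is formed. Our analysis allows any number of entries to be overwritten.

Number the gradients $k=1,2,\dots$ in order of arrival, breaking ties by client index. Gradient $k$ comes from client $i_k$ and is evaluated at $w^{s_k}$ with a sample $\xi_k$. It is used during the iterations

$$
I_k=\{a_k,\dots,b_k\}\subseteq\{0,\dots,T-1\},\qquad s_k\le a_k .
$$

For $t\in I_k$, the delay of its client is $\tau_{i_k}^t=t-s_k$. Its **lifetime** and **error** are

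$$
\ell_k=|I_k|,\qquad \delta_k=\nabla f_{i_k}(w^{s_k};\xi_k)-\nabla F_{i_k}(w^{s_k}).
$$

The **schedule** is the list $(i_k,s_k,I_k)_k$, and it may be random. For a sequence $x=(x^t)$ of random vectors, we use the norm defined by

$$
\|x\|_T^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|x^t\|^2 .
$$

The left side of (1) is then $\|\nabla F(w)\|_T^2$.

### 3.2 Assumptions

**Assumption 1 (Lower Boundedness).** $F\ge F^*>-\infty$.

**Assumption 2 ($L$-Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3 (Unbiased Stochastic Gradients).** Given the schedule and $\xi_1,\dots,\xi_{k-1}$, the error $\delta_k$ has mean zero.

**Assumption 4 (Bounded Sampling Noise).** Under the same conditioning, $\|\delta_k\|^2$ has mean at most $\sigma^2$.

**Assumption 5 (Bounded Delay).** All delays are at most an integer $\tau=\tau_{\max}\ge1$. In particular, $b_k-a_k\le\tau$.

These are the five assumptions of [1], with the conditioning on the schedule written out. Assumptions 3 and 4 hold in the usual model, where each gradient is unbiased, has variance at most $\sigma^2$, and uses a fresh sample independent of the schedule. The proof in [1] uses this conditioning when it treats cached errors as centered given the delays. Assumption 1 serves only to ensure that $\Delta\le F(w^0)-F^*$.

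### 3.3 Theoretical Motivation: Prepaying the Noise

The update splits into exact stale gradients and cached errors:

$$
u^t=\bar u^t+\frac1n\sum_{k:\,t\in I_k}\delta_k,
\qquad
\bar u^t:=\frac1n\sum_{i=1}^n\nabla F_i(w^{t-\tau_i^t}).
\tag{2}
$$

Over its lifetime, the error $\delta_k$ moves the model by $-\eta\ell_k\delta_k/n$, in $\ell_k$ equal installments. We collect all these installments at the arrival time by setting

$$
m^t:=\frac1n\sum_{k:\,a_k=t}\ell_k\delta_k ,
\tag{3}
$$

and we define the virtual iterate

$$
\boxed{\,z^0=w^0,\qquad z^{t+1}=z^t-\eta(\bar u^t+m^t).\,}
\tag{4}
$$

Each error now appears in exactly one step, as in ordinary SGD.

Let $0\le q\le t\le T$. For each $k$ with $a_k<t$, the point $z^t$ contains all $\ell_k$ installments of $\delta_k$, while $w^q$ contains only those paid before iteration $q$. Neither contains an installment of any other error. Hence

$$
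w^q-z^t=\eta\underbrace{\sum_{s=q}^{t-1}\bar u^s}_{D,\ \text{Drift}}\;+\;\eta\underbrace{\frac1n\sum_{k:\,a_k<t}\big|I_k\cap[q,T)\big|\,\delta_k}_{N,\ \text{Prepaid Noise}} .
\tag{5}
$$

Taking $q=t=T$ gives $z^T=w^T$.

### 3.4 The Reuse Factor

The variance of (3) is governed by

$$
R:=\mathbb E\Big[\frac1{nT}\sum_k\ell_k^2\Big].
$$

Since $\sum_k\ell_k=nT$ and $1\le\ell_k\le\tau+1$, we have $1\le R\le\tau+1$. The identity $\ell^2=\sum_{j=0}^{\ell-1}(2j+1)$ gives $R=1+2\bar d$, where $\bar d$ is the time since a cache entry arrived, averaged over clients, iterations and schedules.

If every entry is resampled at every iteration, possibly at a stale model, then $R=1$. ACE receives only $n+T-1$ gradients, so the Cauchy–Schwarz inequality gives

$$
R\ge\frac{nT}{n+T-1}\xrightarrow[T\to\infty]{}n\qquad\text{for ACE.}
\tag{6}
$$

## 4 Theoretical Analysis of ACE

**Convergence Rate.** Bounding the two terms of (5) and applying the descent lemma to $z$ gives the main result.

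**Theorem 1 (Convergence Rate of ACE).** *Under Assumptions 1–5, for every $T\ge1$ and $0<\eta\le1/(2L\tau)$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2\le\frac{4\Delta}{\eta T}+\big(2L\eta+12L^2\eta^2\tau\big)\frac{R\sigma^2}{n},
\tag{7}
$$

*where $\Delta=F(w^0)-\mathbb EF(w^T)$. For $\eta=c\sqrt{n/T}$ in this range, the right side equals*

$$
\frac4c\cdot\frac{\Delta}{\sqrt{nT}}+2cR\cdot\frac{L\sigma^2}{\sqrt{nT}}+12c^2R\cdot\frac{L^2\tau\sigma^2}{T}.
$$

The proof is in Appendix A. Replacing $R$ by $\tau+1$ gives constants in (1) that depend only on $c$ and $\tau$.

**Sharpness.** Fix $L,\sigma>0$ and consider the one-dimensional problem

$$
f_i(w;\xi)=\tfrac L2w^2+\xi w,\qquad \xi=\pm\sigma\ \text{with equal probability},
\tag{8}
$$

with independent samples. Here $F_i(w)=F(w)=Lw^2/2$.

**Theorem 2 (Necessity of the Reuse Factor).** *Fix $n$ and $\tau$. For each $T$, choose any deterministic schedule with delays at most $\tau$, and let $R_T$ be its reuse factor. On problem (8), for fixed $w^0$ and $c>0$, the step size $\eta=c\sqrt{n/T}$ gives*

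$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2=\frac1{\sqrt{nT}}\Big(\frac{F(w^0)}c+\frac{cR_TL\sigma^2}2\Big)+O(T^{-3/4}).
\tag{9}
$$

*Consequently, suppose $C_1,C_2,C_3>0$ are such that, for every $w^0$, some $c>0$ makes (1) hold for all large $T$. Then $C_1C_2\ge\frac12\limsup_TR_T$. For ACE, $C_1C_2\ge n/2$.*

The proof is in Appendix B. For a concrete case, take $w^0=0$, so that $\Delta\le0$. By (6) and (9), the explicit bound of [1], which has $C_2=2c$, fails for every $n\ge5$, every $c>0$ and all large $T$.

**The Role of the Schedule.** It is not enough for each arriving gradient to be unbiased given the past.

**Proposition 3 (Noise-Dependent Arrivals).** *On problem (8) with $n=2$, ACE has an arrival rule with delays at most $4$ under which each reporting client is determined by the past and each arriving sample is independent of the past, yet*

$$
\liminf_{T\to\infty}\|\nabla F(w)\|_T>0
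$$

*for every $w^0$ and every $c>0$, where $\eta=c\sqrt{n/T}$.*

The proof is in Appendix C.

**Comparative Insights.** Put $\Delta_0=F(w^0)-F^*$. Since $12L^2\eta^2\tau\le6L\eta$, the right side of (7) is at most $4\Delta_0/(\eta T)+8L\eta R\sigma^2/n$. When $L,\Delta_0,\sigma>0$, the choice $\eta=\min\{1/(2L\tau),\sqrt{n\Delta_0/(2LR\sigma^2T)}\}$ gives

$$
\|\nabla F(w)\|_T^2\le8\sqrt{\frac{2L\Delta_0R\sigma^2}{nT}}+\frac{8L\Delta_0\tau}{T}.
$$

This recovers the rate of [2], with the average cache age in place of the maximum delay in the leading term. Table 1 compares the three analyses of this update.

*Table 1: Analyses of the ACE update. The leading term scales as $\sqrt{\rho/(nT)}$.*

| Analysis | $\rho$ | Correlation between iterates and cached noise |
|---|---|---|
| Chang et al. [1] | $1$ (refuted by Theorem 2) | Errors at different iterations are treated as orthogonal |
| Wang et al. [2] | $\tau_{\max}$ | Bounded in a separate proposition, for $\eta\le1/(16L\tau_{\max})$ |
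| Theorem 1 | $R$ (sharp) | Absent from the descent step for $z$ |

## 5 Conclusion

Charging each sampling error in full on arrival reduces the analysis of ACE to the usual SGD descent argument and one distance estimate. The result confirms the qualitative conclusion of [1] that no bound on data heterogeneity is needed. It also shows that the effective variance is $R\sigma^2/n$. With one arrival per iteration, this is asymptotically at least $\sigma^2$, so the cache gives no $\sqrt n$ speedup per communicated gradient.

## References

[1] X. Chang, M. Yao, S. V. Krishnamurthy, C. R. Shelton, A. Chakraborty, A. Swami, S. Oymak and A. Roy-Chowdhury. Mitigating participation imbalance bias in asynchronous federated learning. arXiv:2511.19066, 2025.

[2] X. Wang, Y. Sun, H.-T. Wai and J. Zhang. Dual-delayed asynchronous SGD for arbitrarily heterogeneous data. arXiv:2405.16966, 2024. See also *INFORMS Journal on Computing*, doi:10.1287/ijoc.2025.1443. Our comparisons refer to the arXiv version.

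[3] X. Gu, K. Huang, J. Zhang and L. Huang. Fast federated learning in the presence of arbitrary device unavailability. *NeurIPS*, 2021.

[4] A. Maranjyan and P. Richtárik. Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity. arXiv:2509.22860, 2025.

[5] D. Blatt, A. O. Hero and H. Gauchman. A convergent incremental gradient method with a constant step size. *SIAM Journal on Optimization*, 2007.

[6] F. Zhu, R. W. Heath Jr. and A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

[7] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 2017.

[8] S. U. Stich and S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. *Journal of Machine Learning Research*, 2020.

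[9] K. Mishchenko, F. Bach, M. Even and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022.

[10] A. Koloskova, R. McKenna, Z. Charles, K. Rush and H. B. McMahan. Gradient descent with linearly correlated noise: Theory and applications to differential privacy. *NeurIPS*, 2023.

[11] M. I. Gordin. The central limit theorem for stationary processes. *Soviet Mathematics Doklady*, 1969.

[12] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

## Appendix A. Convergence Rate of ACE

### A.1 Standard Facts

We use the inequality $\|\sum_{j=1}^px_j\|^2\le p\sum_{j=1}^p\|x_j\|^2$, the orthogonality of martingale differences, and the descent lemma: if $\nabla F$ is $L$-Lipschitz, then

$$
F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2 .
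$$

By induction, Assumptions 2 and 4 make all iterates square integrable, so every expectation below is finite.

### A.2 Proof of the Rate

*Proof of Theorem 1.* It suffices to prove (7) conditionally on the schedule and then average, so we treat the schedule as deterministic. Put $h^t=\nabla F(z^t)$ and $S=R\sigma^2/n$. The errors $\delta_k$ of distinct gradients are orthogonal by Assumption 3, so (3) gives $\|m\|_T^2\le S$.

**Step 1: Descent.** The vectors $z^t$ and $\bar u^t$ depend only on samples that arrived before iteration $t$. Given those samples, $m^t$ has mean zero. The descent lemma therefore gives

$$
\mathbb EF(z^{t+1})\le\mathbb EF(z^t)-\eta\,\mathbb E\langle h^t,\bar u^t\rangle+\frac{L\eta^2}2\big(\mathbb E\|\bar u^t\|^2+\mathbb E\|m^t\|^2\big).
$$

Sum over $t$, and use $z^0=w^0$, $z^T=w^T$ and $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$. This yields

$$
\|h\|_T^2+(1-L\eta)\|\bar u\|_T^2\le\frac{2\Delta}{\eta T}+L\eta S+\|h-\bar u\|_T^2 .
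\tag{a.1}
$$

**Step 2: Distance.** For each $t$, fix an index $q_t\ge0$ with $t-\tau\le q_t\le t$. Let $D^t$ and $N^t$ be the two terms of (5) with $q=q_t$.

Each $D^t$ has at most $\tau$ summands, and each $\bar u^s$ occurs for at most $\tau$ values of $t$. The coefficient of $\delta_k$ in $N^t$ lies in $[0,\ell_k/n]$. It vanishes unless $a_k<t\le b_k+\tau$, which holds for at most $2\tau$ values of $t$. Hence

$$
\|D\|_T^2\le\tau^2\|\bar u\|_T^2,
\qquad
\|N\|_T^2\le\frac{2\tau\sigma^2}{n^2T}\sum_k\ell_k^2=2\tau S .
$$

Smoothness gives $\|h^t-\bar u^t\|^2\le\frac{L^2}n\sum_i\|z^t-w^{t-\tau_i^t}\|^2$. Taking $q_t=t-\tau_i^t$ for each client $i$ in turn, we get

$$
\|h-\bar u\|_T^2\le2L^2\eta^2\big(\tau^2\|\bar u\|_T^2+2\tau S\big).
\tag{a.2}
$$

Taking $q_t=t$, for which $D=0$, we get

$$
\|h-\nabla F(w)\|_T^2\le2L^2\eta^2\tau S .
\tag{a.3}
$$

**Step 3: Combination.** Substituting (a.2) into (a.1) gives

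$$
\|h\|_T^2+\big(1-L\eta-2L^2\eta^2\tau^2\big)\|\bar u\|_T^2\le\frac{2\Delta}{\eta T}+\big(L\eta+4L^2\eta^2\tau\big)S .
\tag{a.4}
$$

The coefficient of $\|\bar u\|_T^2$ is nonnegative because $L\eta\le L\eta\tau\le\frac12$. Dropping that term and using (a.3), we conclude that

$$
\|\nabla F(w)\|_T^2\le2\|h\|_T^2+4L^2\eta^2\tau S\le\frac{4\Delta}{\eta T}+\big(2L\eta+12L^2\eta^2\tau\big)S .\qquad\blacksquare
$$

## Appendix B. Necessity of the Reuse Factor

Neither this appendix nor the next is needed for Theorem 1.

*Proof of Theorem 2.* We keep the notation of Appendix A and let $T\to\infty$. Implied constants may depend on $n,\tau,L,\sigma,c$ and $w^0$. Note that $1/(\eta T)=\eta/(c^2n)$, that $S\le(\tau+1)\sigma^2/n$, and that $\Delta\le F(w^0)$.

**The descent step is exact.** On problem (8), the descent lemma is an equality and $\|m\|_T^2=S$. So (a.1) is an equality.

By (a.4), $\|h\|_T$ and $\|\bar u\|_T$ are $O(\eta^{1/2})$. By (a.2) and (a.3), the sequences $h$, $\bar u$ and $\nabla F(w)$ are within $O(\eta)$ of one another in the norm $\|\cdot\|_T$. Their squared norms therefore differ by $O(\eta^{3/2})$, and (a.1) becomes

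$$
\|\nabla F(w)\|_T^2=\frac{\Delta}{\eta T}+\frac{L\eta S}2+O(\eta^{3/2}).
\tag{a.5}
$$

**The final value is negligible.** Since $h^t=Lz^t$,

$$
z^{t+1}=(1-L\eta)z^t+L\eta\cdot\frac{h^t-\bar u^t}{L}-\eta m^t .
$$

The term $m^t$ is conditionally centered and satisfies $|m^t|\le(\tau+1)\sigma$. Convexity of the square then gives

$$
\mathbb E(z^{t+1})^2\le(1-L\eta)\,\mathbb E(z^t)^2+\frac\eta L\,\mathbb E(h^t-\bar u^t)^2+\eta^2(\tau+1)^2\sigma^2 .
$$

Unrolling this recursion and using $z^T=w^T$, we obtain

$$
\mathbb E(w^T)^2\le e^{-L\eta T}(w^0)^2+\frac{\eta T}L\|h-\bar u\|_T^2+\frac\eta L(\tau+1)^2\sigma^2=O(\eta).
$$

Thus $\Delta=F(w^0)-O(\eta)$. Substituting this and $\eta=c\sqrt{n/T}$ into (a.5) proves (9).

**The constants.** Let $\bar R=\limsup_TR_T$. Choose $w^0$ with $F(w^0)=C_2L\sigma^2/C_1$, and take a value of $c$ for which (1) holds for all large $T$. Multiply (1) by $\sqrt{nT}$, and use (9) and $\Delta\le F(w^0)$. In the limit,

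$$
2C_2L\sigma^2\ge\frac{F(w^0)}c+\frac{c\bar RL\sigma^2}2\ge L\sigma^2\sqrt{\frac{2\bar RC_2}{C_1}},
$$

where the second step is the inequality of arithmetic and geometric means. Squaring gives $C_1C_2\ge\bar R/2$. For ACE, (6) gives $\bar R\ge n$. $\blacksquare$

## Appendix C. Noise-Dependent Arrivals

*Proof of Proposition 3.* For each $j\ge0$, use the following rule.

- Client 1 reports at iteration $3j+1$.
- At iteration $3j+2$, client 1 reports again if its last error was $-\sigma$. Otherwise client 2 reports.
- Client 2 reports at iteration $3j+3$.

Each client uses a fresh sample and the model returned just after its previous report. Consecutive reports of a client are at most three iterations apart, so all delays are at most $4$.

At the three iterations of a block, the cached error of client 1 has means $0$, $\sigma/2$ and $\sigma/2$. The cached error of client 2 always has mean zero, because the rule ignores that client's samples. Therefore

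$$
\frac1T\sum_{t=0}^{T-2}\mathbb E(u^t-\bar u^t)\longrightarrow\frac\sigma6 .
\tag{a.6}
$$

Suppose that $G:=\|\nabla F(w)\|_T$ tends to $0$ along a subsequence of horizons. On every sample path,

$$
|u^t-\bar u^t|\le\sigma,
\qquad
|\bar u^t-Lw^t|\le L\eta\sum_{s=\max(0,t-4)}^{t-1}|u^s| .
$$

It follows that $\|\bar u\|_T\le G+4L\eta(\|\bar u\|_T+\sigma)$, so $\|\bar u\|_T\to0$ along the subsequence. By (a.6),

$$
\frac{w^0-\mathbb Ew^{T-1}}{\eta T}=\frac1T\sum_{t=0}^{T-2}\mathbb Eu^t\longrightarrow\frac\sigma6 .
$$

On the other hand, $|\mathbb Ew^{T-1}|\le\sqrt T\,G/L$ and $\eta T=c\sqrt{2T}$, so the left side tends to $0$. This is a contradiction. $\blacksquare$
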